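# The Price of Non-Additive Returns in Reinforcement Learning with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with trajectory feedback when the score of a trajectory is only approximately a sum of per-step rewards. Suppose the non-additive part has $L_q$ norm at most $\epsilon$ under every policy, where $2\le q\le\infty$. For a Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$, the reduction to linear bandits loses $\sqrt{SAH}\,\epsilon$ per episode. We show that the right amplification factor is $H\min\{\rho^{1/2},\rho^{1/(2q)}\}$, where $\rho=S\min\{A,H\}/H$. A uniform error is therefore amplified by $O(H)$ however large the MDP is, and a mean-square error is amplified by the fourth root of the number of states. Our algorithm knows neither $\epsilon$ nor the transition kernel, and for uniform errors it keeps the optimal statistical term $\tilde O(\sqrt{SAH^3K})$ over $K$ episodes. The new ingredients are (i) an experimental design that measures poorly covered state-action pairs through spliced policies and (ii) a nearly matching hard instance in which chance decides which of the agent's choices take effect.

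## 1. Introduction

In RL with trajectory feedback (Efroni et al., 2021), the agent sees the states and actions of an episode and receives one number at the end. That number is modeled as a sum of hidden per-step rewards, so the rewards can be learned by linear regression. Zhang et al. (2025) combined this regression with an optimal design over trajectories and obtained regret $\tilde O(\sqrt{SAH^3K})$ for large $K$. This is optimal even for an agent that observes every reward.

In the applications that motivate the model, however, nobody ever observes the summands. The result of a final medical test may depend on interactions between treatments. A person who scores a drive may forgive one mistake and penalize two. Additivity is then an approximation, and one would like to know what its error costs:

> *If the score is within $\epsilon$ of an additive function, how much must the agent lose per episode?*

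For general linear models of dimension $D$, the answer is about $\sqrt D\,\epsilon$ (Du et al., 2020; Lattimore et al., 2020). Here $D=SAH$, so this guarantee becomes vacuous as the state space grows. Trajectory features are far from general, though: two trajectories that meet in a state can be cut there and recombined.

**Our contribution.** We determine how much this structure helps. Let $\epsilon_q$ be the distance from the mean score to the additive functions, measured in $L_q$ under the worst policy. Define

$$\rho=\frac{S\min\{A,H\}}{H},\qquad \alpha_q=H\min\{\rho^{1/2},\rho^{1/(2q)}\}.$$

**Theorem 1.1** (Informal version of Theorems 5.5 and 6.1). *Fix $q\in[2,\infty]$, and let the feedback noise be $\sigma$-sub-Gaussian with $1\le\sigma^2\le H$. Without knowing $\epsilon_q$ or the transition kernel, Algorithm 1 has regret*

$$\tilde O\big(\sigma\sqrt{SAH^3K}\big)+O(\alpha_q\epsilon_qK)$$

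*with high probability, once $K\ge\mathrm{poly}(S,A,H)$. The factor $\sigma$ is absent if $q=\infty$ or $SA\le H$.*

*Conversely, if $H\ge\mathrm{polylog}(SAK)$, every algorithm has worst-case regret $\tilde\Omega(K\min\{H,\alpha_q\epsilon_q\})$, even with known transitions and no noise. For finite $q$ this statement assumes $S\le\mathrm{poly}(H)$. Theorem 6.1 covers all $S$.*

The two extreme cases are as follows. The general linear bound is $\sqrt{SAH}$ in every cell.

| Regime | Uniform error ($\alpha_\infty$) | Mean-square error ($\alpha_2$) |
|---|---|---|
| $SA\le H$ | $\sqrt{SAH}$ | $\sqrt{SAH}$ |
| $A\le H\le SA$ | $H$ | $H^{3/4}(SA)^{1/4}$ |
| $H\le A$ | $H$ | $HS^{1/4}$ |

Regret $\Omega(\sqrt{SAH^3K})$ is unavoidable even with deterministic additive rewards, when $S\ge6$, $H\gtrsim\log S$ and $K\ge SAH$ (Domingues et al., 2021). So in the range of Theorem 1.1, and below the trivial bound $HK$, the minimax regret under uniform error is

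$$\tilde\Theta\Big(\sqrt{SAH^3K}+\epsilon_\infty K\min\{H,\sqrt{SAH}\}\Big).$$

For finite $q$ both terms are tight when $\sigma=O(1)$ or $SA\le H$. Otherwise a factor $\sigma$ remains open in the first term.

**Why trajectory feedback becomes harder.** If the per-step rewards and the non-additive remainder were reported separately, the agent could ignore the remainder and lose at most $2\epsilon_q$ per episode. Summing them raises this loss to about $\alpha_q\epsilon_q$. The statistical equivalence of the two feedback models thus depends on exact additivity.

**Computational efficiency.** Our results are statistical. Like the algorithm of Zhang et al. (2025), ours stores exponentially many policies.

## 2. Related Work

**RL with trajectory feedback.** The closest work is Zhang et al. (2025), which treats $\epsilon_q=0$. We keep its architecture of a reference model, an optimal design and policy elimination, which builds on Zhang et al. (2022). Additive adversarial losses were studied by Cohen et al. (2021), Lancewicki & Mansour (2025), Ito et al. (2025) and Levy et al. (2026).

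Lancewicki & Mansour observed that under a Markov policy, the reward collected before a state cancels when actions at that state are compared. Our plain contrasts are a form of this identity and of the estimator of Ito et al. The $O(H)$ bias bound for uniform errors follows quickly from it. The main new points are the exponent $1/(2q)$, the lower bounds, and attaining these factors together with a sharp statistical term.

**Outcome supervision.** Chatterji et al. (2021) considered a logistic link, and Ren & Xie (2026) studied offline learning from trajectory-level labels. Jia et al. (2025) proved a change-of-measure inequality for squared additive functions of a trajectory. Its cost in root mean square includes the square root of a concentrability coefficient, which can be of order $\sqrt{SA}$.

**Misspecified linear models.** Du et al. (2020) and Lattimore et al. (2020) showed that amplification of about $\sqrt D$ is necessary and sufficient for general features. The case $S=1$, $A=2$, $q=\infty$ of our problem concerns approximately modular set functions, for which Chierichetti et al. (2015) found a learning error of order $\sqrt H\epsilon$ up to logarithms. Our lower bounds use the device, familiar from these works, of flattening a hidden linear function on typical queries. Amortila et al. (2024) avoid amplification of uniform errors with a sample size that depends on a density ratio. For whole trajectories, that ratio can be exponential in $H$.

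## 3. Preliminaries

**Episodic RL with approximately additive feedback.** The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and an unknown kernel $P$. The initial state is fixed; a random one can be handled by prepending a step. There are $D=SAH$ triples $e=(s,a,h)$, and $\phi_\tau\in\{0,1\}^D$ marks those visited by the trajectory $\tau$.

After each episode the agent observes $\tau$ and $Y=f(\tau)+\xi$. The function $f$ is unknown and takes values in $[0,H]$. The noise is drawn afresh from a law depending only on $\tau$, and $\mathbb E[e^{z\xi}\mid\tau]\le e^{\sigma^2z^2/2}$ for all real $z$, where $1\le\sigma^2\le H$ is known.

Policies may be randomized and history-dependent. Let $\Pi_{\rm det}$ be the set of deterministic Markov policies, and let $\Pr_{\pi,p}$ be the law of an episode under policy $\pi$ and kernel $p$. Define

$$\epsilon_q=\min_{R\in[0,1]^D}\ \sup_\pi\ \|f-\phi^\top R\|_{L_q(\Pr_{\pi,P})},\qquad 
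\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\sup_\pi\mathbb E_{\pi,P}f-\mathbb E_{\pi^k,P}f\Big).$$

The model of Zhang et al. (2025) satisfies these assumptions with $\epsilon_q=0$ and $\sigma^2=H$.

**Other notations.** Let $d_p^\pi(e)$ and $d^\pi_p(s,h)$ be the probabilities of visiting a triple and a state, and put $W^\pi(R,p)=\langle d_p^\pi,R\rangle$. In the upper bound we fix $q$ and a minimizer $R$ above, and write

$$\epsilon=\epsilon_q,\qquad \Delta=f-\phi^\top R,\qquad G(\pi)=W^{\pi^*}(R,P)-W^\pi(R,P),$$

where $\pi^*\in\Pi_{\rm det}$ is optimal for $(R,P)$. An episode played with $\pi$ has regret at most $G(\pi)+2\epsilon$.

The exponent $q'\in[1,2]$ is conjugate to $q$. The squared Hellinger distance is $\mathsf H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. We set $0/0=0$ and $\iota=\log(4DK/\delta)$, where $\delta$ is the failure probability. The letter $C$ denotes absolute constants.

## 4. Technical Overview

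We first describe the ideas for a known kernel.

**What least squares gives.** Regression under a design with information matrix $\Lambda$ estimates the value of $\pi$ by averaging $U^\pi(\tau)Y$, where $U^\pi(\tau)=(d^\pi)^\top\Lambda^{+}\phi_\tau$. Its bias is $\mathbb E[U^\pi\Delta]$, which is at most $\|U^\pi\|_{q'}\,\epsilon$ in absolute value. The generalized Kiefer–Wolfowitz theorem of Zhang et al. (2025) gives $\|U^\pi\|_2\le\sqrt D$. It gives no better bound on lower moments.

**Memoryless exploration.** Replace a mixture of policies by the Markov policy $\mu$ with the same occupancy. With $w(e)=d^\pi(e)/d^\mu(e)$, the regression weight becomes

$$U^\pi=1+\sum_{e=(s,a,h)}w(e)\,\mathbb I[s_h=s]\big(\mathbb I[a_h=a]-\mu_h(a|s)\big).$$

This is a martingale in $h$, and its $q'$-th moment is of order at most $1+\sum_ed^\pi(e)w(e)^{q'-1}$. For $q=\infty$ the sum equals $H$. For finite $q$, large ratios $w(e)$ are expensive.

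**Splicing for heavy triples.** The design ensures $\sum_ew(e)=O(D)$, so only $O(\sqrt D)$ triples have $w(e)>\sqrt D$. We measure each of them with policies that reach it about as often as $\pi$ does and then switch to $\mu$. The error assumption also applies to these spliced policies, so the bias at $e$ is $O(\epsilon\,d^\pi(e)^{-1/q})$. Light and heavy triples then each contribute $O(H^{1-1/q}D^{1/(2q)}\epsilon)$. The threshold at $\sqrt D$ is what halves the exponent from $1/q$ to $1/(2q)$.

**Why the exponent is tight.** An error that is small on average can be large on a rare event, but the event must be rare under every policy, including one that knows the instance. We make the agent answer many questions, of which one random answer takes effect. A reliable policy must answer many correctly, so its trajectories look different from those of a lucky guesser. We can then remove the reward from the lucky trajectories at a small cost in $\epsilon_q$. Repeating this in a tree with $\rho$ leaves makes their probability about $\rho^{-1/2}$.

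**Dealing with unknown transition kernels.** We compute the design in an estimated kernel. As in doubly robust estimation (Dudík et al., 2011), we apply the weights to the residuals of a preliminary regression. Errors in the weights then have only a second-order effect.

## 5. Algorithm

Algorithm 1 runs in *plain mode* if $q=\infty$ or $SA\le H$, and in *spliced mode* otherwise. It uses no other information about $q$. Let $B=SAH^3$ in plain mode and $B=\sigma^2SAH^3$ in spliced mode. Appendix A specifies the phase lengths $n_\ell$ and a quantity $x=\mathrm{poly}(D,\iota)/n_\ell$. The lemmas of this section are proved in Appendix C.

**Algorithm 1**

1. Set $\Pi_0=\Pi_{\rm det}$.
2. For $\ell=0,1,\dots$, until $K$ episodes have been played:
   - set $\gamma_\ell=2^{-\ell}H$;
   - $\hat P\leftarrow$ `Fit-Model`$(\Pi_\ell,n_\ell)$;
   - $\hat J\leftarrow$ `Score`$(\Pi_\ell,\hat P,n_\ell)$;
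   - $\Pi_{\ell+1}\leftarrow\{\pi\in\Pi_\ell:\hat J(\pi)\ge\max_{\Pi_\ell}\hat J-\gamma_\ell/4\}$.

Given vectors $y^\pi\in\mathbb R^m_{\ge0}$ indexed by $\pi\in\Pi$, a *design* is a distribution $\lambda$ on $\Pi$ whose mean $\bar y$ satisfies $\sum_iy_i^\pi/\bar y_i\le m$ for all $\pi\in\Pi$. One always exists (Lemma B.1).

### 5.1. Learning the Transition Model

For a data set, let $N(e)$ be the visit counts and $b(e)=1/\max\{1,N(e)\}$. Empirical kernels are uniform at unvisited triples.

**Algorithm 2** `Fit-Model`$(\Pi,n)$

1. For $k=1,\dots,n$, compute the empirical kernel $p_k$ and the vector $b_k$ from the preceding episodes of this step. Play a policy $\pi_k$ attaining $u_k=\max_{\pi\in\Pi}\langle d^\pi_{p_k},b_k\rangle$.
2. Let $\tilde P$ be the $p_k$ with the smallest $u_k$.
3. Play a design for $(d^\pi_{\tilde P})_{\pi\in\Pi}$ for $n$ episodes. Return the empirical kernel $\hat P$ of these episodes.

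**Lemma 5.1.** *With probability at least $1-\delta/(2K)$:*

*(a) $\mathsf H^2(\Pr_{\nu,\hat P},\Pr_{\nu,P})\le x$ for every policy $\nu$ with $d^\nu_{\hat P}\in\mathrm{conv}\{d^\pi_{\hat P}:\pi\in\Pi\}$. The laws may include the internal randomization of $\nu$.*

*(b) $|W^\pi(R,\hat P)-W^\pi(R,P)|\le G(\pi)/32+C\sqrt{SAH^3\iota/n}$ for every $\pi\in\Pi$.*

### 5.2. The Spliced Design

In this subsection $d^\pi$ means $d^\pi_{\hat P}$. Let $I=\lceil2\log_2D\rceil$, and for $0\le i<I$ define the level indicators

$$y^\pi_{e,i}=\mathbb I\big[2^{-i-1}<d^\pi(e)\le2^{-i}\big].$$

Let $\lambda$ be the average of three designs: for the triple occupancies, for the state occupancies, and for the level indicators. Write $\bar d$ and $\bar y$ for means under $\lambda$, and put $w^\pi=d^\pi/\bar d$. Every $\pi\in\Pi$ satisfies

$$\sum_ew^\pi(e)\le3D,\qquad\sum_{s,h}w^\pi(s,h)\le3SH,\qquad\sum_{e,i}\frac{y^\pi_{e,i}}{\bar y_{e,i}}\le3DI.\tag{1}$$

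**Exploration policy.** Let $\mu_h(a|s)=\bar d(s,a,h)/\bar d(s,h)$, and let it be uniform where $\bar d(s,h)=0$. The policy $\nu$ flips a fair coin between two kinds of episode.

- In a *plain* episode it follows $\mu$.
- In a *spliced* episode it draws $\pi'\sim\lambda$ and an independent uniform $T\in\{0,\dots,H\}$. It follows $\pi'$ for $T$ steps and $\mu$ afterwards.

Such roll-in and roll-out sampling is standard in policy search (Bagnell et al., 2003). Induction on $h$ shows that $d^\mu=d^\nu=\bar d$.

**Contrasts.** For $e=(s,a,h)$ define the following functions of an episode, each with an associated mass:

$$\psi_e=\mathbb I[\text{plain},\,s_h=s]\big(\mathbb I[a_h=a]-\mu_h(a|s)\big),\qquad m_e=\frac{\bar d(e)}2,$$

$$\psi_{e,i}=\mathbb I[\text{spliced},\,s_h=s]\,y^{\pi'}_{e,i}\big(\mathbb I[T=h]-\mathbb I[T=h-1]\big),\qquad m_{e,i}=\frac{\mathbb E_{\pi'\sim\lambda}[y^{\pi'}_{e,i}d^{\pi'}(e)]}{2(H+1)}.$$

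Fix $\pi\in\Pi$, and consider only triples with $d^\pi(e)>0$. In spliced mode, call $e$ *heavy* if $d^\pi(e)>D^{-2}$ and

$$w^\pi(e)>\sqrt D\quad(\text{when }A\le H),\qquad w^\pi(s,h)>\sqrt S\quad(\text{when }A>H).$$

All other triples, and all triples in plain mode, are *light*. Assign the contrast $c(e)=e$ to a light triple. Assign $c(e)=(e,i)$ to a heavy triple, where $y^\pi_{e,i}=1$. Finally, put $\theta^\pi_e=d^\pi(e)/m_{c(e)}$.

**Lemma 5.2.** *For $r\in\mathbb R^D$, let $\mathrm{Adv}_r(e)=Q^\mu_h(s,a)-V^\mu_h(s)$ be computed with reward $r$ and kernel $\hat P$. Each contrast $c\in\{e,(e,i)\}$ satisfies*

$$|\psi_c|\le1,\qquad\mathbb E_{\nu,\hat P}\,\psi_c^2\le2m_c,\qquad\mathbb E_{\nu,\hat P}[\psi_c\,\phi^\top r]=m_c\,\mathrm{Adv}_r(e).$$

*Moreover, $\sum_e\theta^\pi_e\le6D$ in plain mode and $\sum_e\theta_e^\pi\le CHD\iota$ in spliced mode.*

The next lemma is the core of the upper bound.

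**Lemma 5.3.** *If Lemma 5.1(a) holds, then for every $\pi\in\Pi$,*

$$\Big|\sum_e\theta_e^\pi\,\mathbb E_{\nu,P}[\psi_{c(e)}\Delta]\Big|\le C\alpha_q\epsilon.$$

### 5.3. Scoring the Policies

**Algorithm 3** `Score`$(\Pi,\hat P,n)$

1. Play $\nu$ for $n$ episodes. Let $\bar R$ minimize $\sum(Y-\phi_\tau^\top r)^2$ over $r\in\{0,\frac1n,\dots,1\}^D$.
2. Play $\nu$ for $n$ new episodes. For each contrast $c$, let $\hat z_c$ be the average of $\psi_c\cdot(Y-\phi_\tau^\top\bar R)$.
3. Return $\hat J(\pi)=W^\pi(\bar R,\hat P)+\sum_e\theta^\pi_e\hat z_{c(e)}$ for $\pi\in\Pi$.

**Lemma 5.4.** *Suppose the conclusions of Lemma 5.1 hold. With probability at least $1-\delta/(2K)$, there is a number $J_0$ such that for all $\pi\in\Pi$,*

$$|\hat J(\pi)+J_0-W^\pi(R,P)|\le G(\pi)/32+C\iota\sqrt{B/n}+C\alpha_q\epsilon.$$

### 5.4. The Final Regret Bound

**Theorem 5.5.** *For every $q\in[2,\infty]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

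$$\mathrm{Regret}(K)\le C\iota\sqrt{BK}+C\alpha_q\epsilon_qK+(SAH\iota)^C.$$

*Proof.* By a union bound, Lemmas 5.1 and 5.4 hold for all completed calls.

**Surviving policies.** Let $\beta=C_2\alpha_q\epsilon$ for a large constant $C_2$. Suppose that $\pi^*\in\Pi_\ell$, that $G\le\gamma_\ell$ on $\Pi_\ell$, and that $\gamma_\ell\ge\beta$. By the choice of $n_\ell$, the error in Lemma 5.4 is at most $\gamma_\ell/8$. Hence $\pi^*$ survives, and every survivor has $G\le\gamma_\ell/4+2\gamma_\ell/8=\gamma_{\ell+1}$.

The first two conditions hold at $\ell=0$. They therefore hold up to and including the first phase with $\gamma_\ell<\beta$. The sets are nested, so in every phase

$$\max_{\pi\in\Pi_\ell}G(\pi)\le\gamma_\ell+\beta .$$

**Exploration policies.** `Fit-Model` plays only survivors and their mixtures. For $\nu$, we use identity (6) of Appendix C. It gives $G(\nu)=\mathbb E_{\nu,P}Z$ for an additive function $Z$ with values in $[0,H^2]$. Since $d^\nu_{\hat P}=\bar d$, two applications of (4) give

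$$G(\nu)\le2\,\mathbb E_{\pi\sim\lambda}\mathbb E_{\pi,\hat P}Z+2H^2x\le4\max_{\Pi_\ell}G+6H^2x\le10(\gamma_\ell+\beta).$$

**Summing over phases.** As $\alpha_q\ge1$, the regret is at most $C\beta K+10\sum_\ell\min\{4n_\ell,K\}\gamma_\ell$. By Appendix A, the last sum is at most

$$\sum_\ell\min\Big\{\frac{4C_0B\iota^2}{\gamma_\ell},K\gamma_\ell\Big\}+CH(D\iota)^{C_0}\le C\iota\sqrt{BK}+(D\iota)^C.\qquad\square$$

## 6. The Lower Bound

**Theorem 6.1.** *Let $t=\lceil2\log_2(4SAHK)\rceil$ and assume $H\ge t^4$. Put $L=\max\{0,\lceil\log\rho/\log H\rceil\}$. For every $q\in[2,\infty]$, every $\epsilon>0$ and every algorithm, there is an instance with a known kernel, no noise and $\epsilon_q\le\epsilon$ on which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{K\min\{H,\alpha_q\epsilon\}}{8t^2\,(2t)^{L/q}}.$$

The denominator is polylogarithmic if $q=\infty$ or $S\le\mathrm{poly}(H)$. In general $(2t)^L\le2t\,S^{\log(2t)/\log H}$. So the exponent $1/(2q)$ of $S$ is sharp whenever $H$ grows faster than every power of $t$. Some condition on $H$ is necessary, since $f$ can be learned trajectory by trajectory when $K\gg(SA)^H$.

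*Proof.* Both constructions use the following two devices.

**Hiding a parameter.** Let $z$ be a random parameter that does not affect the kernel. Suppose that:

- the score $f_z$ equals a constant $f_0$ on a set of *typical* trajectories, which depends on $z$;
- each fixed feasible trajectory is atypical with probability at most $1/(2K)$ over $z$;
- some policy surely obtains the largest feasible score $f_1$.

Run the algorithm with the constant feedback $f_0$. Its trajectories are independent of $z$, so with probability at least $1/2$ they are all typical. On that event the run coincides with the run under $f_z$. Hence some $z$ has expected regret at least $K(f_1-f_0)/2$.

**Menus.** A *menu* with $N\le H$ options is a block of $t$ steps. In the first $t-1$ steps, a deterministic binary tree leads from one state to any of $\lceil N/A\rceil$ states. The state-action pairs of the last step are mapped onto the $N$ options. A menu uses at most $\lceil N/A\rceil$ states per layer. Unused steps of the horizon are idle.

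**Case 1: $q=\infty$ or $\rho\le1$.** Here $\alpha_q=\min\{H,\sqrt{SAH}\}$. Concatenate $M=\lfloor H/t\rfloor$ menus with $N=\min\{SA,M\}\ge2$ options each. The parameter $z$ marks an independent uniform option in each menu, and this option has reward $\kappa\le1$. Thus $\phi_\tau^\top R=\kappa X$, where $X$ counts the marked options chosen.

Call $\tau$ typical if $|X-M/N|\le t\sqrt{M/N}$. Set $f=\kappa M/N$ on typical trajectories and $f=\kappa X$ on the others. Then $\epsilon_q\le\kappa t\sqrt{M/N}$, so we may take $\kappa=\min\{1,\epsilon\sqrt{N/M}/t\}$.

For fixed $\tau$, the variable $X$ is binomial with mean $M/N\ge1$. Bernstein's inequality bounds the probability of being atypical by $2\exp(-t^2/(2+2t/3))\le2e^{-t}\le1/(2K)$. Since $M>2t^2$, the trajectory with $X=M$ is atypical and scores $\kappa M$. The regret is therefore at least

$$\frac{K\kappa M}4=\frac K4\min\Big\{M,\frac{\epsilon\sqrt{MN}}t\Big\}\ge\frac{K\min\{H,\alpha_q\epsilon\}}{8t^2},$$

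where we used $M\ge H/(2t)$.

**Case 2: $q<\infty$ and $\rho>1$.** Let $m=\lfloor\rho^{1/(2L)}\rfloor\le\sqrt H$ and $M=\lfloor H/(2t)\rfloor$.

*The kernel.* The agent first descends a tree of depth $L$. At a node $v$ it plays up to $m$ rounds. In round $j$ it picks a label $u$ from a menu with $m$ options. With probability $1/(m-j+1)$ the round *takes effect*: the agent moves to the child $(v,j,u)$ and waits there until the $mt$ steps of this level have passed. Otherwise it goes to round $j+1$. The round that takes effect is thus uniform on $\{1,\dots,m\}$. Each of the $m^{2L}$ leaves leads to its own corridor of $M$ menus with $M$ options each.

Since $L\le t/2$ and $H\ge t^4$, the construction takes $Lmt+Mt\le H$ steps. Level $i$ uses at most $m^{2(i-1)}(m+(m-1)m)=m^{2i}\le S$ states per layer. The corridors use $m^{2L}\lceil M/A\rceil\le\rho H/\min\{A,H\}=S$ states per layer.

*The score.* The parameter $z$ marks an independent uniform label for each pair $(v,j)$. It also marks an independent uniform option at each corridor position, the same for all corridors. A leaf is *good* if all labels on its path are marked. Marked options in the corridors of good leaves have reward $\kappa\le1$, and all other rewards are zero.

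Call $\tau$ typical if it makes at most $t$ marked choices at each of the $L$ levels and at most $t$ in the corridor. Rounds that do not take effect are counted too. Set $f=0$ on typical trajectories and $f=\phi^\top R$ on the others.

For fixed $\tau$, each of these $L+1$ counts is binomial with mean at most one. Each exceeds $t$ with probability at most $1/(t+1)!\le2^{-t}$. So $\tau$ is atypical with probability at most $(L+1)2^{-t}\le1/(2K)$. The policy that always makes the marked choice surely scores $\kappa M$, because $M>t$.

*The error.* We have $|f-\phi^\top R|\le\kappa t\cdot\mathbb I[\text{typical, good leaf}]$. We claim that under any policy, even one that knows $z$,

$$\Pr[\text{typical, good leaf}]\le(t/m)^L.$$

Fix the policy's random seed and the history before a level. Until a round takes effect, the policy learns only that none has. Its planned labels for the $m$ rounds are therefore fixed. To move along a marked label with at most $t$ marked choices, the effective round must be one of the first $t$ rounds whose planned label is marked. This has probability at most $t/m$. Multiplying over the levels proves the claim.

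Hence $\epsilon_q\le\kappa t(t/m)^{L/q}$, and we take $\kappa=\min\{1,\epsilon(m/t)^{L/q}/t\}$. The regret is at least $K\kappa M/2$. The theorem follows from $M\ge H/(4t)$, $m^L\ge\sqrt\rho/2^L$ and $\alpha_q=H\rho^{1/(2q)}$. $\square$

## 7. Conclusion

We determined how errors in the additive model of trajectory feedback are amplified. For large state spaces, the factor grows as $S^{1/(2q)}$, whereas the general linear bound grows as $S^{1/2}$. Three questions remain open: whether the factor $\sigma$ is necessary for finite $q$, what the sharp factor is for $q<2$ or for very short horizons, and whether our bounds can be attained in polynomial time.

## A. Parameter Settings

In phase $\ell$, set

$$n=n_\ell=\big\lceil C_0B\iota^2/\gamma_\ell^2+(D\iota)^{C_0}\big\rceil,\qquad x=C_1D^8\iota^5/n.$$

The constant $C_1$ comes from the proof of Lemma 5.1. We then choose $C_0$ so large that the term $C\iota\sqrt{B/n}$ in Lemma 5.4 is at most $\gamma_\ell/32$, and

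$$D^4\iota^2x\le n^{-1/2}\le\gamma_\ell.\tag{2}$$

The constants in the lemmas do not depend on $C_0$. The lemmas are applied only to completed calls, so $n\le K$. Except for the grid in Appendix C.4, all union bounds are over $\mathrm{poly}(D,K)$ events and are absorbed by $C\iota$.

## B. Technical Lemmas

**Lemma B.1** (cf. Zhang et al., 2022). *Every finite family of vectors $y^\pi\in\mathbb R^m_{\ge0}$ has a design.*

*Proof.* Discard coordinates that vanish for all $\pi$, and maximize $\sum_i\log\bar y_i$ over $\lambda$. At a maximizer, the derivative toward the point mass at $\pi$ is $\sum_i(y^\pi_i/\bar y_i-1)\le0$. $\square$

The next two lemmas are standard; see Foster et al. (2021) for closely related statements.

**Lemma B.2.** *Suppose $\mathsf H^2(Q,Q')\le x$ and $|Z|\le M$. Then*

$$|\mathbb E_{Q'}Z-\mathbb E_QZ|\le2\sqrt{x\,\mathbb E_QZ^2}+Mx.\tag{3}$$

*If also $Z\ge0$, then*

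$$\mathbb E_{Q'}Z\le2\,\mathbb E_QZ+2Mx.\tag{4}$$

*Proof.* Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ and apply Cauchy–Schwarz. For (4), use $Z^2\le MZ$ and $2\sqrt{ab}\le a+b$. $\square$

**Lemma B.3.** *For any policy $\nu$ and kernels $p,p'$,*

$$\mathsf H^2(\Pr\nolimits_{\nu,p},\Pr\nolimits_{\nu,p'})\le H\sum_ed^\nu_p(e)\,\mathsf H^2(p_e,p'_e).$$

*Proof.* Let $Q_h$ use $p$ for the first $h$ transitions and $p'$ afterwards. The laws $Q_{h-1}$ and $Q_h$ differ in one conditional distribution. So $\mathsf H^2(Q_{h-1},Q_h)$ is the part of the sum belonging to step $h$. Apply the triangle inequality and Cauchy–Schwarz. $\square$

**Lemma B.4** (von Bahr & Esseen, 1965). *If $X_1,\dots,X_H$ are martingale differences and $1\le r\le2$, then $\mathbb E|\sum_hX_h|^r\le2\sum_h\mathbb E|X_h|^r$.*

## C. Missing Proofs

### C.1. Proof of Lemma 5.1

Let $V^*$ be the optimal value function for $(R,P)$, and let $v(e)$ be the variance of $V^*_{h+1}$ under $P_e$. In each of Steps 1 and 3, the successive next states observed at $e$ can be read from an i.i.d. sequence. Apply Bernstein's inequality to each next-state indicator and to $V^*_{h+1}$, with a union bound over sample sizes. Every empirical kernel $p$ that occurs then satisfies

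$$\mathsf H^2(p_e,P_e)\le CS\iota\,b(e),\qquad|(p_e-P_e)V^*_{h+1}|\le C\sqrt{v(e)\iota\,b(e)}+CH\iota\,b(e).\tag{5}$$

**The preliminary kernel.** Each triple is visited at most once per episode, so $\sum_k\langle\phi_{\tau_k},b_k\rangle\le D(2+\log n)$. The multiplicative Chernoff bound for adapted variables in $[0,H]$ gives $\sum_k\langle d_P^{\pi_k},b_k\rangle\le CD\iota$.

By Lemma B.3, (5) and (4), we have $u_k\le CSH^2\iota\langle d_P^{\pi_k},b_k\rangle$. Hence $\min_ku_k\le CD^3\iota^2/n$. Lemma B.3 with $p=\tilde P$ now gives, for all $\pi\in\Pi$,

$$\mathsf H^2(\Pr\nolimits_{\pi,\tilde P},\Pr\nolimits_{\pi,P})\le x_0:=CD^4\iota^3/n.$$

**The counts in Step 3.** Let $\tilde d$ be the occupancy of the design under $\tilde P$, and let $\mathcal K=\{e:\tilde d(e)\ge8x_0\}$. By (4), the true occupancy is at least $\tilde d(e)/2-x_0$. For a large enough constant in $x_0$, Chernoff's bound gives $N(e)\ge n\tilde d(e)/8$ on $\mathcal K$.

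Also $d^\pi_P(e)\le2d^\pi_{\tilde P}(e)+2x_0$ by (4), and $\sum_ed^\pi_{\tilde P}(e)/\tilde d(e)\le D$ by design. Therefore

$$\sum_{e\in\mathcal K}d_P^\pi(e)b(e)\le\frac{18D}n,\qquad\sum_{e\notin\mathcal K}d^\pi_P(e)\le18Dx_0.$$

**Part (a).** These bounds give $\langle d^\pi_P,b\rangle\le CDx_0$. As for $u_k$, it follows that $\langle d^\pi_{\hat P},b\rangle\le CSH^2\iota\cdot Dx_0$. This inequality is linear in the occupancy, so it extends to the convex hull. Lemma B.3 with $p=\hat P$ bounds the squared Hellinger distance by $CS^2H^3\iota^2Dx_0\le x$.

**Part (b).** Let $\mathrm{gap}(e)=V^*_h(s)-R(e)-P_eV^*_{h+1}\in[0,H]$, and put $Z=\phi^\top\mathrm{gap}\in[0,H^2]$. Telescoping shows that for any policy $\pi$ and kernel $p$,

$$W^\pi(R,p)=V_1^*(s_1)-\mathbb E_{\pi,p}Z+\sum_ed_p^\pi(e)\,(p_e-P_e)V^*_{h+1}.\tag{6}$$

In particular $G(\pi)=\mathbb E_{\pi,P}Z$. For $\pi\in\Pi$, inequality (3) gives

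$$|\mathbb E_{\pi,\hat P}Z-\mathbb E_{\pi,P}Z|\le2\sqrt{xH^2G(\pi)}+H^2x\le G(\pi)/32+33H^2x.$$

Since $H\ge V_h^*(s)\ge P_eV^*_{h+1}\ge0$, telescoping also gives

$$\langle d^\pi_P,v\rangle\le\sum_ed_P^\pi(e)\big(V_h^*(s)^2-(P_eV^*_{h+1})^2\big)\le2H\,V_1^*(s_1)\le2H^2.$$

Let $\zeta(e)=|(\hat P_e-P_e)V^*_{h+1}|\le H$. Apply (4), then use (5) and Cauchy–Schwarz on $\mathcal K$ and the bound $\zeta\le H$ outside $\mathcal K$:

$$\langle d^\pi_{\hat P},\zeta\rangle\le2\langle d^\pi_P,\zeta\rangle+2H^2x\le C\sqrt{H^2D\iota/n}+CH^2x.$$

Substituting these bounds in (6) and using (2) proves (b). $\square$

### C.2. Proof of Lemma 5.2

Fix $e=(s,a,h)$ and a history up to $s_h=s$. Let $F$ be the $r$-reward collected before step $h$. If $\mu$ is followed from step $h$ on, the conditional mean of $\phi^\top r$ is $F+V^\mu_h(s)$. If $a$ is played and $\mu$ is followed afterwards, it is $F+Q_h^\mu(s,a)$.

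In a plain episode, the conditional mean of $\psi_e\phi^\top r$ is therefore $\mu_h(a|s)\mathrm{Adv}_r(e)$. The conditional mean of $\psi_e^2$ is at most $\mu_h(a|s)$. Multiplying by the probability $\bar d(s,h)/2$ proves the claims for $\psi_e$.

Now suppose $y^{\pi'}_{e,i}=1$. Then $\pi'_h(s)=a$, since $\pi'$ is deterministic. The history up to $s_h$ has the same law for $T=h$ and $T=h-1$, and it reaches $s$ with probability $d^{\pi'}(e)$. So $F$ cancels in the difference, leaving $d^{\pi'}(e)\mathrm{Adv}_r(e)$. Averaging over the coin, $\pi'$ and $T$ gives the stated mean and $\mathbb E\psi_{e,i}^2=2m_{e,i}$.

A light triple has $\theta_e^\pi=2w^\pi(e)$. For a heavy triple, every $\pi'$ at the same level has $d^{\pi'}(e)\ge d^\pi(e)/2$, so $\theta^\pi_e\le4(H+1)/\bar y_{e,i}$. Summing with (1) finishes the proof. $\square$

### C.3. Proof of Lemma 5.3

Fix $\pi$, and write $w=w^\pi$ and $d^\pi=d^\pi_{\hat P}$. By (2), $x\le D^{-4}$.

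**Light triples.** Their contribution is $\mathbb E_{\mu,P}[\Delta\sum_hX_h]$, where

$$X_h=\sum_{a:\ (s_h,a,h)\text{ light}}w(s_h,a,h)\big(\mathbb I[a_h=a]-\mu_h(a|s_h)\big).$$

Only $a=\pi_h(s_h)$ can occur in this sum. Under $\mu$, the $X_h$ are martingale differences for any kernel.

Let $1\le r\le2$. A centered Bernoulli variable with parameter $u$ has $r$-th absolute moment at most $2u$. Hence

$$\mathbb E_{\mu,\hat P}\sum_h|X_h|^r\le2\sum_{e\text{ light}}d^\pi(e)w(e)^{r-1}.$$

By (1), $\sum_h|X_h|^r\le9D^2$ always. Hölder's inequality, Lemma B.4 and (4) give, for any $r\in[q',2]$,

$$\Big|\mathbb E_{\mu,P}\Big[\Delta\sum_hX_h\Big]\Big|\le C\epsilon\Big(1+\sum_{e\text{ light}}d^\pi(e)w(e)^{r-1}\Big)^{1/r}.\tag{7}$$

*Plain mode.* Taking $r=2$ in (7) gives $C\sqrt D\epsilon$. If $q=\infty$, taking $r=1$ gives $CH\epsilon$. The smaller available bound is $C\alpha_q\epsilon$.

*Spliced mode with $A\le H$.* Take $r=q'$. Triples with $d^\pi(e)\le D^{-2}$ contribute at most $D^{-2}\sum_e(1+w(e))\le4$ to the sum in (7). The other light triples have $w(e)\le\sqrt D$ and contribute at most $HD^{(q'-1)/2}$. The resulting bound is $CH^{1-1/q}D^{1/(2q)}\epsilon=C\alpha_q\epsilon$.

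*Spliced mode with $A>H$.* We bound each step separately. Let $\hat w_h(s)=w(s,h)$ if $(s,\pi_h(s),h)$ is light, and $0$ otherwise. Let $\mu^h$ follow $\pi$ at step $h$ and $\mu$ at all other steps. Then

$$\mathbb E_{\mu,P}[\Delta X_h]=\mathbb E_{\mu^h,P}[\hat w_h(s_h)\Delta]-\mathbb E_{\mu,P}[\hat w_h(s_h)\Delta].$$

The state $s_h$ has the same law in both terms. Separating small occupancies as before gives $\mathbb E_{\mu,\hat P}\,\hat w_h(s_h)^{q'}\le S^{(q'-1)/2}+4$. Since $\hat w_h^{q'}\le9D^2$, inequality (4) transfers this bound to $P$ up to a constant. By Hölder's inequality each term is at most $CS^{1/(2q)}\epsilon$ in absolute value. The sum over $h$ is at most $CHS^{1/(2q)}\epsilon=C\alpha_q\epsilon$.

**Heavy triples.** Let $M$ be their number. If $A\le H$, then $M\le3\sqrt D$ by (1). If $A>H$, then $M\le3H\sqrt S$ by (1), because $\pi$ uses one action per state and step. In both cases $M\le3H\sqrt\rho$.

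Let $c(e)=(e,i)$, and suppose $y^{\pi'}_{e,i}=1$. Then $d^{\pi'}(e)\ge d^\pi(e)/2\ge x/2$, so (4) gives $d_P^{\pi'}(e)\le6d^{\pi'}(e)$. For $T\in\{h-1,h\}$, apply Hölder's inequality under the policy that switches from $\pi'$ to $\mu$ after $T$ steps:

$$\mathbb E_P\big[|\Delta|\,\mathbb I[s_h=s]\ \big|\ \pi',T\big]\le\epsilon\,d^{\pi'}_P(e)^{1-1/q}\le C\epsilon\,d^{\pi'}(e)\,d^\pi(e)^{-1/q}.$$

Averaging gives $|\mathbb E_{\nu,P}[\psi_{e,i}\Delta]|\le C\epsilon\,m_{e,i}\,d^\pi(e)^{-1/q}$. Since $\sum_ed^\pi(e)=H$, the heavy triples contribute at most

$$C\epsilon\sum_{e\text{ heavy}}d^\pi(e)^{1-1/q}\le C\epsilon\,H^{1-1/q}M^{1/q}\le C\epsilon\,H\rho^{1/(2q)}.$$

In spliced mode $\rho\ge1$, so this is $C\alpha_q\epsilon$. $\square$

### C.4. Proof of Lemma 5.4

Write $\mathbb E=\mathbb E_{\nu,P}$, and write $\mathbb E_n$ for the average over the sample in question.

**The preliminary regression.** For a grid point $r$, put $u=\phi^\top r-f$ and

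$$Z_r=(Y-\phi^\top r)^2-\xi^2=u^2-2u\xi.$$

Let $\eta=1/(4H^2)$. Sub-Gaussianity gives $\mathbb E[e^{\pm\eta Z_r}\mid\tau]\le\exp(\pm\eta u^2+\eta u^2/2)$. Since $|u|\le H$, we obtain

$$\mathbb Ee^{-\eta Z_r}\le e^{-\eta\mathbb Eu^2/4},\qquad\mathbb Ee^{\eta Z_r}\le e^{3\eta\mathbb Eu^2}.$$

Chernoff's bound and a union bound over the $(n+1)^D$ grid points give

$$\tfrac14\mathbb Eu^2-CH^2D\iota/n\le\mathbb E_nZ_r\le3\,\mathbb Eu^2+CH^2D\iota/n.$$

Compare $\bar R$ with the grid point nearest to $R$, and use $\mathbb E\Delta^2\le\epsilon^2$. With $g=\phi^\top(R-\bar R)$, this yields

$$\mathbb E(g+\Delta)^2+\mathbb Eg^2\le C(\epsilon^2+H^2x).\tag{8}$$

**A single contrast.** Condition on $\bar R$. In the second sample, $Y-\phi^\top\bar R=g+\Delta+\xi$, and both $|g|$ and $|g+\Delta|$ are at most $H$. There are three errors to bound.

First, Lemma 5.2, (4) and Chernoff's bound give $\mathbb E_n\psi_c^2\le C(m_c+x)$. Conditioning on the trajectories and on the internal randomization of $\nu$, we get

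$$|\mathbb E_n[\psi_c\xi]|\le C\sigma\sqrt{\iota(m_c+x)/n}\le C\sigma\sqrt{\iota m_c/n}+CHx.$$

Second, Bernstein's inequality and (8) give

$$|(\mathbb E_n-\mathbb E)[\psi_c(g+\Delta)]|\le C(\epsilon\sqrt x+Hx).$$

Third, (3) and (8) give

$$|\mathbb E[\psi_cg]-\mathbb E_{\nu,\hat P}[\psi_cg]|\le C(\epsilon\sqrt x+Hx).$$

By Lemma 5.2, simultaneously for all $D(I+1)$ contrasts $c\in\{e,(e,i)\}$,

$$\big|\hat z_c-m_c\mathrm{Adv}_{R-\bar R}(e)-\mathbb E[\psi_c\Delta]\big|\le C\sigma\sqrt{\iota m_c/n}+C(\epsilon\sqrt x+Hx).\tag{9}$$

No union bound over policies is needed.

**Summing the contrasts.** Let $J_0=W^\mu(R-\bar R,\hat P)$. The performance difference identity (Kakade & Langford, 2002) states that

$$\sum_ed^\pi_{\hat P}(e)\,\mathrm{Adv}_{R-\bar R}(e)=W^\pi(R-\bar R,\hat P)-J_0.$$

Put $\Theta=\sum_e\theta_e^\pi$. By Cauchy–Schwarz,

$$\sum_e\theta_e^\pi\sqrt{m_{c(e)}}=\sum_e\sqrt{\theta^\pi_ed^\pi_{\hat P}(e)}\le\sqrt{H\Theta}.$$

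Multiply (9) by $\theta_e^\pi$, sum over $e$ and apply Lemma 5.3:

$$|\hat J(\pi)+J_0-W^\pi(R,\hat P)|\le C\alpha_q\epsilon+C\sigma\sqrt{H\Theta\iota/n}+C\Theta(\epsilon\sqrt x+Hx).$$

By Lemma 5.2 and $\sigma^2\le H$, the middle term is at most $C\iota\sqrt{B/n}$ in either mode. Since $\Theta\le CD^2\iota$, condition (2) bounds the last term by $C(\epsilon+n^{-1/2})$. Adding Lemma 5.1(b) completes the proof. $\square$
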